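# The Price of ω-Optimality: Sharp κ-Bounds for Banded Triangular Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse triangular preconditioners that minimize the ω-condition number, the arithmetic mean of the eigenvalues divided by their geometric mean, have explicit formulae. Those that minimize the classical κ-condition number generally do not. We determine how much can be lost in κ by using the explicit ones.

Suppose that some triangular factor with $b$ off-diagonals preconditions a positive definite matrix of order $n$ to $\kappa\le K$. We show that the ω-optimal factor with the same band achieves $\kappa=O(\ln^{4b}n)$, and that this order is attained for every fixed $b\ge1$ and $K>1$. Thus the dimension-free guarantee known for Jacobi scaling already fails for bidiagonal factors, where the worst case is of order $\ln^4 n$. The loss is also visible in conjugate gradients: the worst-case iteration count is of order $\ln^{2b}n$, while the κ-optimal factor needs a bounded number of iterations.

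## 1 Introduction

A preconditioner of prescribed structure is usually chosen by optimizing a measure of conditioning. For a positive definite matrix $M$ of order $n$, two such measures are

$$
\kappa(M)=\frac{\lambda_{\max}(M)}{\lambda_{\min}(M)},\qquad 
\omega(M)=\frac{\operatorname{trace}(M)/n}{\det(M)^{1/n}}.
$$

Jung, Torregrosa-Belén and Wolkowicz [13] argue for ω. They give explicit ω-optimal preconditioners for several structures, including a bidiagonal one [13, Appendix A]. They point out that the bidiagonal structure, unlike the diagonal and block diagonal ones, is not preserved by inversion.

In this paper we ask whether such a formula finds a good preconditioner whenever there is one to be found. *If some banded factor makes κ small, how large can κ be for the ω-optimal factor with the same band?* We answer this for every bandwidth.

### 1.1 Background and Preliminaries

The measure ω appears in Dennis and Wolkowicz [5] and, raised to the power $n$, in Kaporin [15]. The ω-optimal triangular factor with a given pattern is the factorized sparse approximate inverse of Kolotilina and Yeremin [16], known in statistics as the Vecchia approximation; see [14, 18]. For a band, it corresponds to the maximum determinant completion of Dym and Gohberg [6]. Preconditioners that minimize κ over a given pattern were studied by Greenbaum and Rodrigue [10].

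For diagonal factors the ω-optimal choice is Jacobi scaling, and our question is classical. If some diagonal scaling achieves $\kappa\le K$, then Jacobi scaling achieves $\kappa\le nK$, by van der Sluis [19]. It also achieves $\kappa\le K^2$ in every dimension [12]. Block diagonal scaling is treated in [2], and [7] compares ω- and κ-optimal diagonal scalings.

For bands, we know of no earlier comparison of this kind. The inequality $\kappa\le4\omega^n$ of [5] gives only $4K^n$, and a trace argument gives $n^2K$; see Remark 5.3. The accuracy estimates in [18] concern particular matrices, orderings and patterns.

Our proofs borrow three ideas.

- We iterate a projection in an $L^p$-type norm and then choose $p$. This comes from work on Steklov's problem for orthogonal polynomials [3, 4], which concerns growth in the degree for a scalar weight.
- We use a non-Toeplitz form of the Christoffel–Darboux identity.
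- Our examples are built from the Hilbert matrix, the standard example for the logarithmic growth of triangular truncation [17].

### 1.2 Notation

We write $\mathbb S^n_{++}$ for the real symmetric positive definite matrices of order $n$, and $e_j$ for the coordinate vectors. For integers, $[s,t]=\{s,\dots,t\}$ and $[n]=[1,n]$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the Schatten $p$-norm is $\|\cdot\|_p$. For $H\succ0$ we set $\langle x,y\rangle_H=x^THy$, with norm $\|\cdot\|_H$. For $J\subseteq[n]$, the matrix $Z_J$ is $Z$ with its columns outside $J$ set to zero.

Fix $b\ge1$ and let $S_j=[\max\{1,j-b\},\,j-1]$. We denote by $\mathcal G_b$ the upper triangular matrices with positive diagonal whose $j$-th column is supported on $S_j\cup\{j\}$. Reversing the indices gives the lower triangular convention of [13]. For $W\in\mathbb S^n_{++}$, let

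$$
\kappa_b^*(W)=\min_{G\in\mathcal G_b}\kappa(G^TWG),\qquad M_b(W)=G_\omega^TWG_\omega .
$$

Here $G_\omega$ minimizes $\omega(G^TWG)$ over $\mathcal G_b$, and is normalized so that $M_b(W)$ has unit diagonal.

### 1.3 Outline and Main Results

Our main result is that, for every fixed $b\ge1$ and $K>1$,

$$
\boxed{\ \sup\bigl\{\kappa(M_b(W)):\ W\in\mathbb S^n_{++},\ \kappa_b^*(W)\le K\bigr\}=\Theta\bigl(\ln^{4b}n\bigr)\quad\text{as }n\to\infty.\ }
\tag{1.1}
$$

Each end of the spectrum contributes a factor $\ln^{2b}n$.

Section 2 restates the problem in terms of chains of subspaces. Section 3 proves the upper bound, Theorem 3.1, in which $n$ may also be replaced by $\kappa(W)$. Section 4 proves the lower bound, Theorem 4.1. Both bounds are explicit in $b$. Section 5 applies them to conjugate gradients and to all rules that read only the band of $W$. It also shows that the loss can be a power of $n$ for patterns that are not bands. We conclude in Section 6.

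## 2 ω-Optimal Band Preconditioners and Chains of Subspaces

We first recall the explicit formula.

**Fact 2.1** ([15, 16]). *The $j$-th column of $G_\omega$ is the $W$-unit vector that is supported on $S_j\cup\{j\}$, has positive $j$-th entry, and is $W$-orthogonal to $e_i$ for all $i\in S_j$.*

Indeed, let $\delta_j$ be the $W$-distance from $e_j$ to $\operatorname{span}\{e_i:i\in S_j\}$. Then $(G^TWG)_{jj}\ge G_{jj}^2\delta_j^2$, and the claim follows from the equality case of the arithmetic–geometric mean inequality. The same argument works for any triangular pattern.

It follows that $M_b(W)$ is continuous in $W$ and that

$$
M_b(W_1\oplus W_2)=M_b(W_1)\oplus M_b(W_2).
$$

Also, $\kappa_b^*(W_1\oplus W_2)\le\max_i\kappa_b^*(W_i)$.

A *$b$-chain of length $n$* is a sequence $V$ of subspaces $V_1=\{0\},V_2,\dots,V_{n+1}$ of $\mathbb R^n$ such that

$$
\dim V_j\le b,\qquad V_{j+1}\subseteq V_j^+:=V_j+\operatorname{span}\{e_j\}.
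$$

In particular, $V_j\subseteq\operatorname{span}\{e_i:i<j\}$. Given $H\succ0$, the *residual* $r_j$ is the $H$-unit vector of $V_j^+$ that is $H$-orthogonal to $V_j$ and has positive $j$-th entry. We set

$$
R=[r_1\ \cdots\ r_n],\qquad M(V,H)=R^THR .
$$

The matrix $R$ is upper triangular and invertible.

**Lemma 2.2.** *Let $G\in\mathcal G_b$, $H=G^TWG$ and $V_j=\operatorname{span}\{G^{-1}e_i:i\in S_j\}$. Then $V$ is a $b$-chain and $M_b(W)=M(V,H)$.*

*Proof.* Let $x_i=G^{-1}e_i$. Since $e_j=\sum_{i\in S_j\cup\{j\}}G_{ij}x_i$ and $G_{jj}>0$, we have

$$
V_j^+=\operatorname{span}\{x_i:i\in S_j\cup\{j\}\}\supseteq V_{j+1}.
$$

The map $x\mapsto Gx$ carries the $H$-inner product to the $W$-inner product. Hence $G_\omega=GR$ by Fact 2.1. ∎

## 3 The Upper Bound: ω vs κ

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $W\in\mathbb S^n_{++}$ satisfy $\kappa_b^*(W)\le K$, and let $L=\min\{n,\kappa(W)\}$. Then*

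$$
\max\Bigl\{\lambda_{\max}(M_b(W)),\ \frac1{\lambda_{\min}(M_b(W))}\Bigr\}
\le K^3\Bigl(CK\Bigl(1+\frac{\ln L}{b}\Bigr)\Bigr)^{2b}.
$$

Each residual is a polynomial of degree $b$ in a projected copy of $H$, and each projection costs one logarithm. This bounds the largest eigenvalue. Inverting $R$ appears to cost one more logarithm. We avoid it by splitting $[n]$ into intervals on which the degree can be lowered by one.

### 3.1 Preliminaries

Let $\mathcal T$ keep the entries $i<j$ of a square matrix and set the others to zero. Let $\mathcal T_+$ keep the entries $i\le j$.

**Fact 3.2** (Macaev, Gohberg–Krein; see [8, Chapter III] and [1]). *There is an absolute constant $c_0\ge1$ such that, for all square $Y$ and $2\le p<\infty$,*

$$
\|\mathcal T(Y)\|_p\le c_0p\|Y\|_p,\qquad \|\mathcal T_+(Y)\|_p\le c_0p\|Y\|_p .
$$

Throughout this section, $G\in\mathcal G_b$ is chosen so that $I\preceq H:=G^TWG\preceq KI$, and $V$ is the chain of Lemma 2.2. Let $P_j$ and $F_j$ be the Euclidean orthogonal projectors onto $V_j$ and $\operatorname{span}\{e_i:i<j\}$, respectively. Set $D_j=F_j-P_j$.

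For $j>b$, the space $V_{j+1}$ is a hyperplane in $V_j^+$. Let $d_j\in V_j^+$ be a Euclidean unit normal to it. The *backward residual* $\bar r_j$ is the $H$-unit vector of $V_j^+$ that is $H$-orthogonal to $V_{j+1}$ and has $d_j^T\bar r_j>0$. For $j\le b$ we have $V_{j+1}=V_j^+$, and we set $d_j=\bar r_j=0$. Write

$$
\Delta=[d_1\ \cdots\ d_n],\qquad \bar R=[\bar r_1\ \cdots\ \bar r_n].
$$

Since $P_{j+1}=P_j+e_je_j^T-d_jd_j^T$, we get

$$
D_j=\sum_{i<j}d_id_i^T. \tag{3.1}
$$

Each $D_j$ is an orthogonal projector, so the nonzero $d_i$ are orthonormal. For $k\le j$ we have $D_kP_j=0$, and therefore $F_kP_j=P_kP_j$. Consequently,

$$
P_iP_j=P_iF_kP_j=P_iP_kP_j,\qquad i\le k\le j. \tag{3.2}
$$

We fix $p\ge2$, to be chosen later, and set $\tau=2c_0p$ and $\theta=1+\tau K$.

### 3.2 Bounds for the Residuals

**Lemma 3.3.** *Let $Z\in\{R,\bar R\}$ and $J\subseteq[n]$. The following hold.*

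1. *$\|Z_J\|_p\le\theta^b|J|^{1/p}$.*
2. *Suppose that a unit vector $q$ satisfies $\|P_jq\|\ge\frac12$ and $\|P_{j+1}q\|\ge\frac12$ for all $j\in J$. Then $Z_J=Z'+Z''$ with*

$$
\|Z'\|_p\le\theta^{b-1}|J|^{1/p},\qquad \|Z''\|_F\le4\theta^b|J|^{1/p}.
$$

*Proof.* Let $(a_j,Q_j)=(e_j,P_j)$ if $Z=R$, and $(a_j,Q_j)=(d_j,P_{j+1})$ if $Z=\bar R$. We remove from $J$ the indices with $a_j=0$. The remaining $a_j$ are orthonormal, and $Q_ja_j=0$.

Let $u_j$ be the vector in $a_j+\operatorname{range}Q_j$ with $Q_jHu_j=0$. The $j$-th column of $Z$ is $\alpha_ju_j$, where

$$
1\le\alpha_j^{-1}=\|u_j\|_H\le\|a_j\|_H\le\sqrt K. \tag{3.3}
$$

The proof has three steps.

**Claim 1:** Let $Y_m$ have columns $(Q_jH)^ma_j$ for $j\in J$, and zero columns otherwise. Then $\|Y_m\|_p\le(\tau K)^m|J|^{1/p}$.

By (3.1), for any $Y=[y_1\ \cdots\ y_n]$,

$$
[P_1y_1\ \cdots\ P_ny_n]=\mathcal T(Y)-\Delta\,\mathcal T(\Delta^TY).
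$$

The same identity holds with $P_{j+1}$ in place of $P_j$ and $\mathcal T_+$ in place of $\mathcal T$. By Fact 3.2, both maps have norm at most $\tau$ in $\|\cdot\|_p$. The matrix $Y_{m+1}$ is the image of $HY_m$ under one of them, and $\|Y_0\|_p=|J|^{1/p}$. The claim follows by induction.

**Claim 2:** Item 1 holds.

On $\operatorname{range}Q_j$, the operator $Q_jH$ is symmetric, with at most $b$ eigenvalues $\mu_i\in[1,K]$. Let $\pi_j(t)=\prod_i(1-t/\mu_i)$. Then $\pi_j(Q_jH)a_j\in a_j+\operatorname{range}Q_j$, and

$$
Q_jH\,\pi_j(Q_jH)a_j=\pi_j(Q_jH)\,Q_jHa_j=0.
$$

Hence $u_j=\pi_j(Q_jH)a_j$. The coefficient of $t^m$ in $\pi_j$ has modulus at most $\binom bm$. So $Z_J=\sum_{m=0}^bY_mE_m$, where $E_m$ is diagonal and $\|E_m\|\le\binom bm$. Now apply Claim 1.

**Claim 3:** Item 2 holds.

Let $v_j=Q_jq/\|Q_jq\|$ and $\tilde Q_j=Q_j-v_jv_j^T$. This is an orthogonal projector of rank at most $b-1$. Let $\tilde\pi_j$ be the polynomial that Claim 2 associates with $\tilde Q_j$, and set

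$$
u_j'=\tilde\pi_j(Q_jH)a_j .
$$

Let $Z'$ have columns $\alpha_ju_j'$ for $j\in J$, and zero columns otherwise. Since $\tilde\pi_j$ has degree at most $b-1$, the bound on $Z'$ follows as in Claim 2.

We have $u_j'-u_j\in\operatorname{range}Q_j$ and $H\succeq I$. Therefore

$$
\|u_j'-u_j\|\le\|Q_jH(u_j'-u_j)\|=\|Q_jH\,\tilde\pi_j(Q_jH)a_j\|.
$$

On the other hand, $\tilde Q_jH\,\tilde\pi_j(\tilde Q_jH)a_j=0$. Subtracting gives

$$
\|u_j'-u_j\|\le\sum_{k=1}^{b}\binom{b-1}{k-1}\bigl\|\bigl((Q_jH)^k-(\tilde Q_jH)^k\bigr)a_j\bigr\|. \tag{3.4}
$$

Since $v_j^TH=v_j^TQ_jH$, telescoping yields

$$
(Q_jH)^k-(\tilde Q_jH)^k=\sum_{l=1}^k(\tilde Q_jH)^{k-l}v_jv_j^T(Q_jH)^l .
$$

For $l\ge1$ we have $|v_j^T(Q_jH)^la_j|\le2|q^TY_le_j|$, because $\|Q_jq\|\ge\frac12$. Thus the norm in the $k$-th term of (3.4), viewed as a sequence in $j\in J$, has $\ell^2$ norm at most

$$
2\sum_{l=1}^kK^{k-l}\|Y_l^Tq\|\le4(\tau K)^k|J|^{1/p}.
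$$

Summing over $k$ gives $\|Z_J-Z'\|_F\le4\tau K\theta^{b-1}|J|^{1/p}\le4\theta^b|J|^{1/p}$. ∎

The next lemma bounds $R^{-1}$ by quantities that involve no inversion.

**Lemma 3.4.** *Let $Y=[y_1\ \cdots\ y_n]$ satisfy $P_jy_j=P_jHe_j$ for all $j$. Then*

$$
\|R^{-1}\|\le\sqrt K+\|\mathcal T(R^TY)\|+\|\mathcal T(\bar R^TY)\|.
$$

*Proof.* Let $\Pi_j=\sum\phi\phi^T$, where $\phi$ runs over an $H$-orthonormal basis of $V_j$. This matrix does not depend on the basis. Moreover $\Pi_j=\Pi_jP_j$, and $\Pi_jH$ is the $H$-orthogonal projector onto $V_j$.

Extending bases of $V_j$ and of $V_{j+1}$ to bases of $V_j^+$ gives $\Pi_j+r_jr_j^T=\Pi_{j+1}+\bar r_j\bar r_j^T$. Hence we have the Christoffel–Darboux type identity

$$
\Pi_j=\sum_{i<j}\bigl(r_ir_i^T-\bar r_i\bar r_i^T\bigr). \tag{3.5}
$$

Taking $j=n+1$ gives $\bar R\bar R^T\preceq RR^T$, that is, $\|R^{-1}\bar R\|\le1$.

Now $e_j=\alpha_j^{-1}r_j+\Pi_jHe_j=\alpha_j^{-1}r_j+\Pi_jy_j$, with $\alpha_j$ as in (3.3). By (3.5),

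$$
I=R\operatorname{Diag}(\alpha_j^{-1})+R\,\mathcal T(R^TY)-\bar R\,\mathcal T(\bar R^TY).
$$

Multiply on the left by $R^{-1}$ and take norms. ∎

### 3.3 Proof of Theorem 3.1

Set $t_1=1$. Given $t_k\le n$, let $t_{k+1}$ be the smallest $t\in[t_k+1,n]$ with $\|P_{t_k}P_t\|\le\frac12$. If there is none, let $t_{k+1}=n+1$. The intervals $J_k=[t_k,t_{k+1}-1]$ partition $[n]$. Define

$$
\nu=\max_k|J_k|,\qquad\Gamma=\theta^b\nu^{1/p}.
$$

We partition matrices into blocks according to the $J_k$. The norm of a single block diagonal, main or otherwise, is the largest norm of its blocks.

**Claim 1:** $\nu\le bKL$.

Let $B=(GG^T)^{-1}$. Then $B\preceq W\preceq KB$, so $\kappa(B)\le\chi:=K\kappa(W)$. The Euclidean inner product of $G^{-1}x$ and $G^{-1}y$ is $x^TBy$. Wielandt's inequality [11, Section 7.4] states that

$$
|x^TBy|\le\frac{\kappa(B)-1}{\kappa(B)+1}\|x\|_B\|y\|_B\qquad\text{whenever }x^Ty=0.
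$$

Since $S_j$ and $S_{j+b}$ are disjoint, we get $\|P_jP_{j+b}\|\le(\chi-1)/(\chi+1)\le e^{-2/\chi}$. By (3.2), $\|P_jP_{j+ab}\|\le\frac12$ for $a=\lceil\chi/2\rceil\le\chi$. So $\nu\le b\chi$. Also $\nu\le n$.

**Claim 2:** $\|R\|^2\le5\Gamma^2$.

The space $V_j^+$ is the range of $F_{j+1}-D_j$. Thus, for $Z\in\{R,\bar R\}$,

$$
Z_{J_k}=F_{t_{k+1}}Z_{J_k}=(I-D_{t_k})Z_{J_k}. \tag{3.6}
$$

For $k<l$, (3.2) gives

$$
F_{t_{k+1}}(I-D_{t_l})=F_{t_{k+1}}P_{t_l}=P_{t_{k+1}}P_{t_{k+2}}\cdots P_{t_l},
\qquad
\|F_{t_{k+1}}(I-D_{t_l})\|\le2^{-(l-k-1)}. \tag{3.7}
$$

By Lemma 3.3, the diagonal blocks of $R^TR$ have norm at most $\Gamma^2$. By (3.6) and (3.7), its $(k,l)$ block has norm at most $2^{-(l-k-1)}\Gamma^2$. Summing over the block diagonals proves the claim.

**Claim 3:** $\|R^{-1}\|\le15K\Gamma$.

For $j\in J_l$, let $y_j=(I-D_{t_l})He_j$. Since $P_jD_{t_l}=0$, Lemma 3.4 applies. Fix $Z\in\{R,\bar R\}$.

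For $k<l$, (3.6) and (3.7) show that the $(k,l)$ block of $Z^TY$ has norm at most $2^{-(l-k-1)}K\Gamma$. So the blocks above the diagonal contribute at most $2K\Gamma$ to $\|\mathcal T(Z^TY)\|$.

Now consider the $(k,k)$ block of $\mathcal T(Z^TY)$. Its last row is zero. By (3.6), it is a submatrix of $\mathcal T(Z_J^TH)$, where $J=[t_k,t_{k+1}-2]$. We may assume that $J$ is nonempty.

Let $t=t_{k+1}-1$. By the minimality of $t_{k+1}$, there is a unit vector $q\in V_{t_k}$ with $\|P_tq\|>\frac12$. By (3.2), $P_tq=P_tP_jq$ for $t_k\le j\le t$, so $\|P_jq\|>\frac12$ for all these $j$. Hence Item 2 of Lemma 3.3 applies to $J$, and

$$
\|\mathcal T(Z_J^TH)\|\le\|\mathcal T(Z'^TH)\|_p+\|Z''^TH\|_F
\le c_0pK\theta^{b-1}\nu^{1/p}+4K\Gamma\le5K\Gamma .
$$

Therefore $\|\mathcal T(Z^TY)\|\le7K\Gamma$, and Lemma 3.4 proves the claim.

We now finish the proof. Since $M_b(W)=R^THR$ and $I\preceq H\preceq KI$,

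$$
\lambda_{\max}(M_b(W))\le5K\Gamma^2,\qquad \frac1{\lambda_{\min}(M_b(W))}\le225K^2\Gamma^2.
$$

Choose $p=2+(\ln L)/b$. Then $\nu^{1/p}\le\sqrt{bK}\,e^b$ by Claim 1, and $\theta\le6c_0K(1+(\ln L)/b)$. Since $225b\le15^{2b}$, the theorem holds with $C=90ec_0$. ∎

## 4 Matrices That Attain the Bound

**Theorem 4.1.** *Let $n,b\ge1$ and $K>1$. There is $W\in\mathbb S^n_{++}$ with $\kappa_b^*(W)\le K$ and*

$$
\min\Bigl\{\lambda_{\max}(M_b(W)),\ \frac1{\lambda_{\min}(M_b(W))}\Bigr\}
\ge\Bigl(\frac1{1536}\cdot\frac{K-1}{K+1}\cdot\frac{\ln n}{b}\Bigr)^{2b}.
$$

*Moreover, $W$ can be chosen with $\kappa(W)\le n^{C_b}$, where $C_b$ depends only on $b$.*

We first construct chains with these eigenvalues, and then convert them to band problems. Throughout this section,

$$
\varepsilon=\frac{K-1}{4(K+1)}<\frac14,\qquad h_{ki}=\frac1{\pi(i-k+\frac12)}.
$$

If $\|H-I\|\le2\varepsilon$, then $\kappa(H)\le K$. Every finite section of $(h_{ki})$ has norm at most $1$, since it is a Toeplitz matrix whose symbol has modulus $1$. We also use

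$$
\sum_{l=0}^{i-1}\frac1{l+\frac12}\ge\ln(2i+1). \tag{4.1}
$$

In the constructions we name each coordinate by its coordinate vector. The subspace *at* a coordinate $e_j$ is $V_j$. The last subspace $V_{n+1}$ does not affect the residuals and may be taken to be $\{0\}$.

### 4.1 The Largest Eigenvalue

**Lemma 4.2.** *Let $m\ge2$ and $b\ge0$ be integers. There are a $b$-chain $V$ of length at most $(3m)^b$ and a matrix $H\succ0$ such that*

$$
\|H-I\|\le\varepsilon,\qquad He_1=e_1,\qquad\|R^Te_1\|\ge(\varepsilon\ln m/9)^b .
$$

*In particular, $\lambda_{\max}(M(V,H))\ge(\varepsilon\ln m/9)^{2b}$.*

*Proof.* The last statement follows from the others, since $He_1=e_1$ implies $H\succeq e_1e_1^T$. For $b=0$, take length $1$ and $H=1$. Now let $V',H',R'$ be given for $b-1$, with length $N$.

We order the new coordinates as follows. First comes $o$. Then, for each $i\in[m]$, comes a coordinate $u_i$ followed by a copy of the $N$ old coordinates. Let $o_i$ be the first coordinate of the $i$-th copy. The length is $1+m(N+1)\le3mN$.

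Let $H_0$ be block diagonal, equal to $H'$ on each copy and to $1$ on $o$ and each $u_i$. Define

$$
H=H_0+\varepsilon\sum_{k,i\in[m]}h_{ki}\bigl(u_ko_i^T+o_iu_k^T\bigr).
$$

The matrix $H_0-I$ annihilates every $u_k$ and $o_i$. So $H_0-I$ and $H-H_0$ act on orthogonal subspaces, and $\|H-I\|\le\varepsilon$. Also $Ho=o$.

Set $q_i=o+m^{-1/2}\sum_{k\le i}u_k$, so that $\|q_i\|_H^2\le2$. The subspace at $u_i$ is $\operatorname{span}\{q_{i-1}\}$. At the $j$-th coordinate of copy $i$ it is $\operatorname{span}\{q_i\}+V_j'$, with $V_j'$ placed in that copy. This defines a $b$-chain.

Consider that $j$-th coordinate, and let $r'$ be the old residual there. Let $\tilde q$ be $q_i$ minus its $H$-projection onto $V_j'$. The new residual is

$$
r=\frac{r'-\gamma\tilde q}{\|r'-\gamma\tilde q\|_H},\qquad 
\gamma=\frac{\langle r',q_i\rangle_H}{\|\tilde q\|_H^2}.
$$

Here $\|r'-\gamma\tilde q\|_H\le1$ and $\|\tilde q\|_H^2\le2$. Also $o^Tr'=0$ and $o^T\tilde q=1$. Hence

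$$
|o^Tr|\ge\tfrac12|\langle r',q_i\rangle_H|=\tfrac12\beta_i|o_i^Tr'|,\qquad 
\beta_i=\frac{\varepsilon}{\sqrt m}\sum_{k\le i}h_{ki}.
$$

By (4.1), $\beta_i\ge\varepsilon\ln m/(\pi\sqrt m)$ for at least $m/2$ values of $i$. Summing over $i$ and $j$ gives

$$
\|R^To\|^2\ge\frac{\varepsilon^2\ln^2m}{8\pi^2}\,\|R'^Te_1\|^2 .
$$

Since $8\pi^2<81$, this completes the induction. ∎

### 4.2 The Smallest Eigenvalue

The next lemma converts a large eigenvalue for $b-1$ into a small eigenvalue for $b$, and gains two logarithms.

**Lemma 4.3.** *Let $V'$ be a $(b-1)$-chain of length $N\ge2$, let $\|H'-I\|\le\varepsilon$, and set $\Lambda=\lambda_{\max}(M(V',H'))$. There are a $b$-chain $V$ of length at most $33N^3$ and a matrix $H$ with $\|H-I\|\le2\varepsilon$ such that*

$$
\frac1{\lambda_{\min}(M(V,H))}\ge\Lambda\Bigl(\frac{\varepsilon\ln N}{45}\Bigr)^2 .
$$

*Proof.* Since $M(V',H')$ has unit diagonal, $1\le\Lambda\le N$. Choose a unit vector $w$ such that $\xi=R'w$ has $\|\xi\|_{H'}^2=\Lambda$. Set

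$$
t=\frac1{4N},\qquad T=t^{-2},\qquad s=t\sqrt N\le\frac14 .
$$

The first new coordinate is $o$. Then, for each $i\in[T]$, comes a copy of the old coordinates followed by a coordinate $v_i$. The length is $1+T(N+1)\le33N^3$.

Let $H_0$ be block diagonal, equal to $H'$ on each copy and to $1$ elsewhere. The matrix $H$ will differ from $H_0$ only in entries that join some $v_i$ to a copy. So $H$ is already fixed on the span of $o$ and the copies, which is all we need in order to define the chain.

Set $q_0=o$. Suppose that $q_{i-1}$ is an $H$-unit vector in the span of $o$ and the first $i-1$ copies. Put $x_1=q_{i-1}$. For $j=1,\dots,N$, let the subspace at the $j$-th coordinate of copy $i$ be $\operatorname{span}\{x_j\}+V_j'$. Let $r_{ij}$ be the resulting residual, and set

$$
x_{j+1}=x_j+tw_jr_{ij}.
$$

Since $r_{ij}$ is $H$-orthogonal to $x_j$, we have $\|x_{N+1}\|_H^2=1+t^2$. Set $q_i=x_{N+1}/\sqrt{1+t^2}$, and let the subspace at $v_i$ be $\operatorname{span}\{q_i\}$. This defines a $b$-chain.

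**Claim 1:** We have $q_i=\rho q_{i-1}+u_i$ with $u_i$ supported on copy $i$. The numbers $\rho$ and $\mu=\|u_i\|$ do not depend on $i$. They satisfy $\mu^2\ge t^2\Lambda/6$, and $\rho^l\ge\frac12$ for $l\in[0,N]$.

The $i$-th stage takes place in the span of $x_1$ and copy $i$. The vector $x_1$ is $H$-unit and $H$-orthogonal to that copy. Hence all stages are isometric, which gives the decomposition and its independence of $i$.

We have $\|x_j-x_1\|_H\le s$. Let $\tilde x$ be $x_j$ minus its $H$-projection onto $V_j'$, and let $r_j'$ be the old residual in copy $i$. Then

$$
\|\tilde x\|_H\ge1-s\ge\tfrac34,\qquad 
|\langle r_j',\tilde x\rangle_H|=|\langle r_j',x_j-x_1\rangle_H|\le s .
$$

The residual $r_{ij}$ is the normalized component of $r_j'$ that is $H$-orthogonal to $\tilde x$. Thus $\|r_{ij}-r_j'\|_H\le\sqrt2\cdot\frac43s\le2s$. With $\xi$ placed in copy $i$, we obtain

$$
\|x_{N+1}-x_1-t\xi\|_H\le2st\sqrt N=t/2 .
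$$

It follows that $\rho>0$ and

$$
\frac{t\sqrt\Lambda}{2\sqrt{1+t^2}}\le\|u_i\|_H\le\frac{3t\sqrt\Lambda}2 .
$$

The left inequality and $H'\preceq\frac54I$ give the bound on $\mu$. The right inequality gives $1\ge\rho^2=1-\|u_i\|_H^2\ge1-9/(64N)$. So $\rho^l\ge\rho^{2N}\ge\frac12$ for $l\in[0,N]$.

We now complete the definition of $H$:

$$
H=H_0+\frac\varepsilon\mu\sum_{k,i\in[T]}h_{ki}\bigl(u_kv_i^T+v_iu_k^T\bigr).
$$

The vectors $u_k/\mu$ and $v_i$ are orthonormal, so $\|H-I\|\le2\varepsilon$.

**Claim 2:** The vector $z=R^{-T}e_1$ satisfies $\|z\|^2\ge\varepsilon^2\Lambda\ln^2N/(48e\pi^2)$.

By Claim 1, $q_i=\rho^io+\sum_{k\le i}\rho^{i-k}u_k$. Together with (4.1), this gives

$$
\beta_i:=\langle v_i,q_i\rangle_H=\varepsilon\mu\sum_{k\le i}h_{ki}\rho^{i-k}\ge\frac{\varepsilon\mu\ln N}{2\pi},\qquad i\ge N.
$$

The residual at $v_i$ is a multiple of $v_i-\beta_iq_i$.

The first residual is $o$. So $o^Tz=1$, and $r^Tz=0$ for every other residual $r$. In particular $x_{j+1}^Tz=x_j^Tz$ at every step, and therefore

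$$
(q_i^Tz)^2=(1+t^2)^{-i}\ge e^{-1},\qquad v_i^Tz=\beta_i\,q_i^Tz .
$$

Summing $(v_i^Tz)^2$ over $i\in[N,T]$ yields

$$
\|z\|^2\ge\frac T{2e}\cdot\frac{\varepsilon^2\mu^2\ln^2N}{4\pi^2}.
$$

The claim follows from $T\mu^2\ge\Lambda/6$.

Finally,

$$
\frac1{\lambda_{\min}(M(V,H))}\ge e_1^T(R^THR)^{-1}e_1=z^TH^{-1}z\ge\tfrac23\|z\|^2,
$$

and $72e\pi^2<45^2$. ∎

### 4.3 From Chains to Bands

The following is an approximate converse of Lemma 2.2.

**Lemma 4.4.** *Let $b\ge1$, let $V$ be a $b$-chain of length $N$, and let $\|H-I\|\le2\varepsilon$. For every $n\ge2N+b$ there is $W\in\mathbb S^n_{++}$ with $\kappa_b^*(W)\le K$ and $\kappa(W)\le n^{C_b}$ such that $M_b(W)$ is within $1/n$, in norm, of a symmetric permutation of $M(V,H)\oplus I_{n-N}$.*

*Proof.* We pad the chain, perturb it, and then read off the band factor.

**Claim 1:** We may assume that the chain has length $n$ and that $\dim V_j=\min\{b,j-1\}$.

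We insert dummy coordinates and extend $H$ by the identity on them. Start with $b$ dummies, each adjoined to the subspace. We keep the subspace at the original coordinate $j$ equal to $V_j$ plus the span of $b-\dim V_j$ dummies.

Let $k_j=\dim V_j^+-\dim V_{j+1}$. If $k_j=0$, then a dummy is present, and we drop it. If $k_j\ge1$, we descend from $V_j^+$ to $V_{j+1}$ one dimension at a time. The first descent occurs at coordinate $j$. Each further descent occurs at a new dummy coordinate, which is adjoined to the subspace.

Since $\sum_jk_j\le N$, the length is now at most $2N+b$. We append further dummies, leaving the subspace unchanged, until the length is $n$. The original residuals are unchanged, and the residual at a dummy is its coordinate vector.

For $j\in[b+1,n+1]$, let the columns of $U_j\in\mathbb R^{n\times b}$ be an orthonormal basis of $V_j$, with $U_{b+1}=[e_1\ \cdots\ e_b]$. Then $U_{j+1}=[U_j\ \ e_j]\Phi_j$, where $\Phi_j\in\mathbb R^{(b+1)\times b}$ has orthonormal columns. For $\eta\in[0,1]$, define

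$$
U_{b+1}(\eta)=U_{b+1},\qquad
U_{j+1}(\eta)=[U_j(\eta)\ \ e_j]\left((1-\eta)\Phi_j+\eta\begin{bmatrix}0\\ I_b\end{bmatrix}\right).
$$

By induction, $\|U_j(\eta)\|\le1$ and $\|U_j(\eta)-U_j\|\le2n\eta$. The ranges of these matrices, together with $V_1,\dots,V_b$, form a $b$-chain $V(\eta)$. Let $A_j(\eta)$ be the $b\times b$ submatrix of $U_j(\eta)$ on the rows $S_j$.

**Claim 2:** There is $\eta$ such that $\|M(V(\eta),H)-M(V,H)\|\le1/n$ and $\|A_j(\eta)^{-1}\|\le n^{C_b'}$ for all $j$, where $C_b'$ depends only on $b$.

For $j>b$, the residual is the normalization of

$$
e_j-U(U^THU)^{-1}U^THe_j,\qquad U=U_j(\eta).
$$

This vector has norm at least $1$. If $2n\eta\le\frac12$, the singular values of $U$ lie in $[\frac12,1]$. So each residual moves by $O(n\eta)$, and $M(V(\eta),H)$ moves by $O(n^2\eta)$, with absolute constants. The first requirement therefore holds for all $\eta\le\eta_0:=c_1n^{-3}$, where $c_1>0$ is a small absolute constant.

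Each row of $A_j(\eta)$ involves at most $b$ steps of the recursion, and $A_j(1)=I$. Thus $\det A_j(\eta)$ is a polynomial of degree at most $b^2$ that equals $1$ at $\eta=1$. These polynomials have at most $nb^2$ complex roots in total. So some $\eta\in(0,\eta_0]$ is at distance at least $\gamma=\eta_0/(4nb^2)$ from all of them. For this $\eta$, taking the product over the roots $\zeta$ of $\det A_j$,

$$
|\det A_j(\eta)|=\prod_\zeta\frac{|\eta-\zeta|}{|1-\zeta|}\ge(\gamma/2)^{b^2}.
$$

Since $\|A_j(\eta)\|\le1$, we get $\|A_j(\eta)^{-1}\|\le(2/\gamma)^{b^2}$.

**Claim 3:** For this $\eta$, the chain $V(\eta)$ arises as in Lemma 2.2 from some $G\in\mathcal G_b$.

For $i\in[n]$, let $j(i)=\min\{i+b,n+1\}$. By Claim 2, a unique $x_i\in V_{j(i)}(\eta)$ agrees with $e_i$ on the indices $S_{j(i)}$, and $\|x_i\|\le n^{C_b'}$. The matrix $X=[x_1\ \cdots\ x_n]$ is unit upper triangular.

A vector of $V_{k+1}(\eta)$ whose $k$-th entry is zero lies in $V_k(\eta)$. Hence $x_i\in V_k(\eta)$ for $i<k\le j(i)$. By counting dimensions,

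$$
V_j(\eta)=\operatorname{span}\{x_i:i\in S_j\}.
$$

Also $x_j\in V_{j+1}(\eta)$ has $j$-th entry $1$, so $x_j-e_j\in V_j(\eta)$. This shows that $G=X^{-1}\in\mathcal G_b$.

To finish, let $W=X^THX$. Then $G^TWG=H$, so $\kappa_b^*(W)\le K$, and $M_b(W)=M(V(\eta),H)$ by Lemma 2.2. The nonzero part of each column of $G$ is a column of the inverse of a unit triangular principal submatrix of $X$, of order at most $b+1$. So $\|X\|$, $\|G\|$ and $\kappa(W)$ are bounded by powers of $n$ whose exponents depend only on $b$. ∎

### 4.4 Proof of Theorem 4.1

If $\ln n<18b$, the stated bound is less than $1$, and $W=I$ suffices. Otherwise, let

$$
m=\lfloor n^{1/(3b)}/13\rfloor\ge n^{1/(6b)},\qquad N=(3m)^b .
$$

We use two $b$-chains. The first is given by Lemma 4.2. For the second, take the $(b-1)$-chain of Lemma 4.2 and extend it to length $N$, using zero subspaces and extending $H$ by the identity. Then apply Lemma 4.3.

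Concatenate the two chains, resetting the subspace to $\{0\}$ between them, and take the direct sum of their matrices $H$. The resulting chain has length at most $34N^3$. Both $\lambda_{\max}$ and $1/\lambda_{\min}$ of its matrix $M(V,H)$ are at least

$$
a=(\varepsilon\ln m/45)^{2b}.
$$

Note that $a\le m^{2b}\le n$.

Since $68N^3+b\le(13m)^{3b}\le n$, Lemma 4.4 applies. It gives $W$ with

$$
\lambda_{\min}(M_b(W))\le\frac1a+\frac1n\le\frac2a,\qquad
\lambda_{\max}(M_b(W))\ge\max\Bigl\{1,a-\frac1n\Bigr\}\ge\frac a2 .
$$

Finally, $a/2\ge(\varepsilon\ln m/64)^{2b}\ge\bigl(\varepsilon\ln n/(384b)\bigr)^{2b}$, which is the stated bound. ∎

Theorems 3.1 and 4.1 together prove (1.1).

**Remark 4.5.** Theorem 4.1 gives $\kappa(W)\le n^{C_b}$, so the exponent in Theorem 3.1 is also sharp in terms of $\ln\kappa(W)$. Further, the lower bound is uniform in $b$. When $b$ is a small multiple of $\ln n$, depending on $K$, it is a positive power of $n$.

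## 5 Applications

### 5.1 Conjugate Gradient Iterations

A large κ caused by a few outlying eigenvalues need not slow down preconditioned conjugate gradients (PCG). In the worst case, however, the full loss appears in the iteration count.

**Corollary 5.1.** *Fix $b\ge1$ and $K>1$. Consider PCG in exact arithmetic with the factor $G_\omega$. Over all $W\in\mathbb S^n_{++}$ with $\kappa_b^*(W)\le K$ and all initial errors, the worst-case number of iterations needed to halve the $W$-norm of the error is $\Theta(\ln^{2b}n)$. With the κ-optimal factor, $O(\sqrt K)$ iterations suffice.*

*Proof.* The upper bounds follow from the usual $O(\sqrt\kappa)$ estimate and Theorem 3.1.

For the lower bound, let $W_1$ be the matrix of Theorem 4.1 of order $\lfloor\sqrt n\rfloor$. Let $\lambda_-\le1\le\lambda_+$ be the extreme eigenvalues of $M_b(W_1)$. Then $\kappa_0=\lambda_+/\lambda_-=\Theta(\ln^{4b}n)$.

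Choose $G\in\mathcal G_b$ with $I\preceq G^TW_1G\preceq KI$, and set

$$
W_s=(1-s)(GG^T)^{-1}+sW_1,\qquad s\in[0,1].
$$

Then $\kappa_b^*(W_s)\le K$ and $M_b(W_0)=I$. By continuity, every point of $[\lambda_-,\lambda_+]$ is an eigenvalue of some $M_b(W_s)$.

Let $k=\lfloor(\sqrt{\kappa_0}-1)/2\rfloor$. Let $\lambda_0,\dots,\lambda_k$ be the extremal points of the degree $k$ Chebyshev polynomial of $[\lambda_-,\lambda_+]$. For large $n$, a direct sum of $k+1$ matrices $W_s$ and an identity matrix gives $W$ of order $n$ such that $\kappa_b^*(W)\le K$ and every $\lambda_i$ is an eigenvalue of $M_b(W)$.

We finish with the standard argument of [9]. If $\ell_i$ are the Lagrange polynomials for these nodes, then

$$
\sigma:=\sum_i|\ell_i(0)|=\cosh\Bigl(k\ln\frac{\sqrt{\kappa_0}+1}{\sqrt{\kappa_0}-1}\Bigr)\le\cosh1<2.
$$

Choose an initial error whose component at $\lambda_i$ has squared energy norm $|\ell_i(0)|/\sigma$. Every polynomial $f$ of degree at most $k$ with $f(0)=1$ satisfies

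$$
\sum_i\frac{|\ell_i(0)|}\sigma f(\lambda_i)^2\ge\Bigl(\frac1\sigma\sum_i\ell_i(0)f(\lambda_i)\Bigr)^2=\frac1{\sigma^2}>\frac14 .
$$

So $k$ iterations do not halve the error. ∎

### 5.2 Other Formulae and Other Patterns

The factor $G_\omega$ depends only on the entries $W_{ij}$ with $|i-j|\le b$. No other formula in these entries can avoid a polylogarithmic loss. In this subsection, κ of a product of two positive definite matrices denotes the ratio of its extreme eigenvalues.

**Corollary 5.2.** *Consider any rule that computes a preconditioner $P\succ0$, sparse or not, from the entries $W_{ij}$ with $|i-j|\le b$. For every $n$ and $K>1$ there is $W\in\mathbb S^n_{++}$ with $\kappa_b^*(W)\le K$ and*

$$
\kappa(P^{-1}W)\ge\Bigl(\frac1{1536}\cdot\frac{K-1}{K+1}\cdot\frac{\ln n}b\Bigr)^{2b}.
$$

*Proof.* Let $W$ be as in Theorem 4.1, and let $\widehat W=(G_\omega G_\omega^T)^{-1}$. Then $\kappa_b^*(\widehat W)=1$.

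The matrices $W$ and $\widehat W$ agree on the band [6]. Indeed, with $g_j=G_\omega e_j$, both satisfy the equations $(Wg_j)_i=0$ for $i\in S_j$ and $(Wg_j)_j=1/(g_j)_j$. These equations determine the band entries by induction on $j$.

So the rule returns the same $P$ for both matrices. Since

$$
\kappa(M_b(W))=\kappa(\widehat W^{-1}W)\le\kappa(P^{-1}\widehat W)\,\kappa(P^{-1}W),
$$

one of the two matrices has the stated property. ∎

**Remark 5.3.** The same observation gives the bound $n^2K$ quoted in Section 1.1. Let $I\preceq G^TWG\preceq KI$ with $G\in\mathcal G_b$. Since $GG^T$ is banded,

$$
\operatorname{trace}(M_b(W)^{-1})=\operatorname{trace}(W^{-1}\widehat W)\le\operatorname{trace}(GG^T\widehat W)=\operatorname{trace}(GG^TW)\le nK.
$$

Also $\lambda_{\max}(M_b(W))\le\operatorname{trace}M_b(W)=n$.

Theorem 3.1 depends on the band structure, and not just on the number of nonzeros per column.

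**Example 5.4** (Polynomial loss on a tree). Take the complete binary tree of depth $d$, with its $n$ vertices ordered so that parents precede children. Allow column $j$ of the factor to be nonzero only at $j$ and at its parent. Let $B_\rho=(\rho^{\operatorname{dist}(i,j)})$. Then $B_\rho^{-1}=GG^T$, where $G$ has columns $e_1$ and $(e_j-\rho e_{\operatorname{parent}(j)})/\sqrt{1-\rho^2}$.

Set $\rho=4/5$ and $W=B_\rho+\delta I$, with $0<\delta\le1/10$. Since $\|G\|^2\le(1+\sqrt2\rho)^2/(1-\rho^2)\le13$, we have $\kappa(G^TWG)\le1+13\delta$.

On the pattern, $W$ agrees with $(1+\delta)B_\sigma$, where $\sigma=\rho/(1+\delta)$. So $(G_\omega G_\omega^T)^{-1}=(1+\delta)B_\sigma$. If $x$ is the indicator vector of the leaves, then

$$
x^TB_\rho x=2^d\Bigl(1+\tfrac12\sum_{k=1}^d(2\rho^2)^k\Bigr),
$$

and likewise for $B_\sigma$. Since $2\sigma^2\ge1.05$, the ratio $x^TWx/x^TB_\sigma x$ is at least a constant multiple of $(1+\delta)^{2d}$. The smallest eigenvalue of $G_\omega^TWG_\omega$ is at most $1$, and so

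$$
\kappa(G_\omega^TWG_\omega)=\Omega\bigl(n^{2\log_2(1+\delta)}\bigr).
$$

## 6 Conclusion

We have determined the worst-case order of κ for ω-optimal band preconditioners, given that some factor with the same band achieves a bounded κ. Each off-diagonal costs a factor of order $\ln^4n$ in the condition number, and of order $\ln^2n$ in the PCG iteration count.

The upper bound supports the use of the explicit formulae. For a fixed narrow band, they are within a polylogarithmic factor of any factor that achieves a bounded κ. The lower bound shows that the κ-optimal factor can nevertheless need far fewer PCG iterations. Our matrices are specially constructed and are not required to be sparse, so this does not conflict with the experiments in [7, 13].

We have not optimized the dependence on $K$. It also remains open whether some other rule that reads only the band achieves $\kappa=O(\ln^{2b}n)$, the order of the lower bound in Corollary 5.2.
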